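# Exactly Safe Incomplete Multi-view Clustering: Optimal Rates and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputing missing views can hurt multi-view clustering. Tang & Liu (2022a) bound the harm in expected risk by a remainder of order $n_c^{-1/2}$, where $n_c$ is the number of complete samples, but their bound guarantees no gain. For the same risk, we give a learner that is, with high probability, no worse than learning only from complete data, with no remainder. It reports a certified gain and competes with the best of any finite list of imputation-based models. Its regret depends on the number $n$ of validation samples in which each *pair* of views is observed. On the feature risk the regret is $O(1/n)$ for every distribution of the views. On the assignment risk it is $O(\sqrt{s/n}+1/n)$, where $s$ is the competitor's assignment risk. Both rates are optimal. We also show that the optimal feature regret is $n^{-1/2}$ if the feature dimension must be kept, and $n^{-2/3}$ if features may only be combined linearly.

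## 1. Introduction

Objects are often recorded by several sensors, and some of the records are lost. Incomplete multi-view clustering (IMVC) usually fills in the lost views and trains on the result. A wrong imputation can make the model worse than one trained on the complete samples alone.

Tang & Liu (2022a) formalized this danger and proposed a bi-level method, DSIMVC. Their main result, Theorem 3.4, states that with probability $1-\delta$,

$$\mathcal L(f_{\rm DSIMVC})+\varepsilon\le \mathcal L(f_0)+\frac{c_1}{\sqrt{n_c}}+c_2\sqrt{\frac{\log(12/\delta)}{n_c}}.\tag{1}$$

Here $f_0$ minimizes the empirical risk on the complete data. The constants are at least of order $m^2(D^2E^4+K)$, for $m$ views, $K$ clusters, and $D$ features bounded by $E$. Inequality (1) permits a degradation of order $n_c^{-1/2}$. It also shows no benefit: $\varepsilon$ is a nonnegative improvement in empirical risk over the empirical minimizer, so it equals zero.

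Two questions remain: (i) can the remainder be removed while still profiting from good imputations? and (ii) how much of the available gain must be given up?

We answer both with a procedure named Exactly Safe IMVC (ESIMVC). It takes the baseline $f_0$ and candidates $f_1,\dots,f_J$, such as DSIMVC runs. It returns a model $\hat f$ and a number $\varepsilon\ge0$ such that, with probability $1-\delta$,

$$\mathcal L(\hat f)+\varepsilon\le\mathcal L(f_0)\qquad\text{and}\qquad \mathcal L(\hat f)\le\min_i\{\mathcal L(f_i)+\psi_i\}.$$

The first inequality alone is met by returning $f_0$. The substance is that both hold together, that $\psi_i$ has the best order attainable by any learner, safe or not, and that $\varepsilon$ certifies at least a quarter of the gain beyond $\psi_i$.

## 2. Related Work

**Safeness in multi-view clustering and elsewhere.** Tang & Liu (2022a;b) study safeness under imputation and under an increase in the number of views. Liu et al. (2026) examine how the proportion of complete samples limits IMVC methods. In transfer learning, Lin & Li (2026) and Zhou (2026) use validation to exclude negative transfer up to an additive error. Keeping a baseline unless a confidence bound certifies an improvement is a known device (Thomas et al., 2015), and we use it for the cluster assignments. With Hoeffding bounds it would give a feature regret of order $n^{-1/2}$, which we reduce to $n^{-1}$.

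**Fast rates and aggregation.** Li & Liu (2021) give fast rates for clustering under additional conditions. For the spectral contrastive loss, HaoChen et al. (2021) prove an $n^{-1/2}$ bound. Wang et al. (2022, Proposition 4.1) obtain a fast rate over star-shaped classes. Their bound multiplies the approximation error by a constant, so it does not yield safeness against an imperfect baseline.

The closest result to our feature bound is the $\log J/n$ oracle inequality of Bellec (2017) for convex aggregation of densities. It needs a known reference measure and a bounded true density. Here the reference measure is the unknown product of the marginals, and a density need not exist. Theorem 3.5(b) shows that convex aggregates then cannot attain the rate $1/n$.

Our selection criterion adapts $Q$-aggregation with prior weights (Dai et al., 2012; Bellec, 2017). Combining just two candidates follows the star and midpoint estimators (Audibert, 2007; Kanade et al., 2022). Combining predictions nonlinearly goes back to Vovk (1990).

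## 3. Methodology

We fix the setting, describe the procedure, and then state the upper and lower bounds.

### 3.1. Notation and Definition

A sample $\mathbf x=(\mathbf x^1,\dots,\mathbf x^m)$ has law $P$, and the mask $\mathbf M$ records the observed views. Let $m,K\ge2$. For $p<q$, let $P_{pq}$ be the law of $(\mathbf x^p,\mathbf x^q)$ and $\Pi_{pq}$ the product of its marginals. We write $\mu X=\int X\,d\mu$.

A model $f$ assigns to each view bounded features $f_{\mathcal Z}(\mathbf x^p)$ and a probability vector $f_{\mathcal Q}(\mathbf x^p)\in\mathbb R^K$. These maps may depend on $p$. Its similarity is $h_f(\mathbf x^p,\mathbf x^q)=f_{\mathcal Z}(\mathbf x^p)^\top f_{\mathcal Z}(\mathbf x^q)$, and its *feature risk* is

$$R(f)=\sum_{p<q}\big[-2P_{pq}h_f+\Pi_{pq}h_f^2\big].$$

Put $v^p=\mathbb Ef_{\mathcal Q}(\mathbf x^p)$, $C^p=\mathbb Ef_{\mathcal Q}(\mathbf x^p)f_{\mathcal Q}(\mathbf x^p)^\top$ and $A_{pq}=1-\mathbb Ef_{\mathcal Q}(\mathbf x^p)^\top f_{\mathcal Q}(\mathbf x^q)$. Let $\bar v$ be the uniform probability vector. The *assignment risk* is

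$$S(f)=\sum_{p<q}\Big[\frac{A_{pq}}K+T(C^p)\Big]+\sum_p{\rm KL}(v^p\|\bar v),\qquad T(C)=\frac1K\sum_l\log\frac{\sum_{s\ne l}e^{C_{ls}}}{K-1}.$$

Every term of $S$ is nonnegative, and $S(f)=0$ for hard, balanced assignments that agree across views.

The sum $\mathcal L=R+S$ is the expected risk in (1), up to an additive constant depending only on $m$ and $K$ (Tang & Liu, 2022a, Appendix A.3). As in the proof of their Lemma A.1, the squared term is taken over independent samples.

**Definition 3.1 (Exact safety).** A learner with output $\hat f$ is *exactly safe* at level $\delta$ if $\mathcal L(\hat f)\le\mathcal L(f_0)$ with probability at least $1-\delta$. Its *regret* is $\mathcal L(\hat f)-\min_i\mathcal L(f_i)$. The $R$-regret and $S$-regret are defined in the same way.

Let $V$ be a set of validation samples. Let $n_p$ count those in which view $p$ is observed, and $n_{pq}$ those in which both $p$ and $q$ are observed.

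**Assumption 3.2.** The models $f_0,\dots,f_J$ belong to a family $\mathcal F$ of at most $N$ models, each with $D$ features and $|h_f|\le B$. Given $(\mathbf M,V,\mathcal F)$, the samples in $V$ are i.i.d. with law $P$, and all $n_{pq}\ge2$.

The condition $\|f_{\mathcal Z}\|_\infty\le E$ used for (1) gives $B=DE^2$. Within $\mathcal F$, the candidates may depend on all the data. When views are missing independently of their values, the assumption covers two cases.

* **Held-out validation.** The candidates are trained outside $V$, and $\mathcal F=\{f_0,\dots,f_J\}$. Then $N=J+1$, whatever the networks and imputations. For $m\ge3$, $V$ may consist of incomplete samples only, so that $f_0$ is trained on all complete samples.
* **No splitting.** $V$ is the whole dataset, or its complete part, and $\mathcal F$ consists of the networks with $d$ parameters of $b$ bits each. Then $\log N\le bd$.

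### 3.2. Exactly Safe Incomplete Multi-view Clustering

The risk involves at most two views at a time, so it can be estimated without imputation. Let $\hat P_{pq}$ average over the $n_{pq}$ observed pairs in $V$. Let $\hat\Pi_{pq}$ average over all observed $(\mathbf x_i^p,\mathbf x_{i'}^q)$ with $i\ne i'$ in $V$. These define $\hat R$. Define $\hat S$ by replacing $v^p,C^p,A_{pq}$ with averages over the $n_p,n_p,n_{pq}$ available samples. Set $t=\log(4m^2N^2/\delta)$ and

$$r_{\mathcal Z}=4t\sum_{p<q}\Big[\frac B{n_{pq}}+\frac{4B^2}{n_p}+\frac{4B^2}{n_q}\Big],$$

$$r_{\mathcal Q}=\sum_{p<q}\Big[\frac{4t}{Kn_{pq}}+\frac{9t}{n_p}\Big]+\sum_p\frac{2(2+\log K)(K+t)}{n_p}.$$

We consider three rules for merging the features of models $f$ and $g$ into $f\oplus g$. Each has a squared distance $\rho(f,g)$ and a rate $r$. We write $\Delta=h_f-h_g$, and $\hat\rho$ for $\rho$ computed with $\hat P,\hat\Pi$.

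| Rule | Similarity of $f\oplus g$ | $\rho(f,g)$ | $r$ |
|---|---|---|---|
| Selection (only $f=g$) | $h_f$ | $0$ | $r_{\mathcal Z}+m\sqrt{(B+B^2)r_{\mathcal Z}}$ |
| Concatenation | $\frac{h_f+h_g}2$ | $\sum_{p<q}\Pi_{pq}\Delta^2$ | $2r_{\mathcal Z}+5\sum_{p<q}D^{1/3}(Bt/n_{pq})^{2/3}$ |
| Quadratic | $\frac{h_f+h_g}2+\frac{\Delta^2}{16B}$ | $\sum_{p<q}(\Pi_{pq}\Delta^2+P_{pq}\Delta^2/B)$ | $r_{\mathcal Z}$ |

Averaging gains curvature only under $\Pi_{pq}$, whereas the noise of the alignment term is measured under $P_{pq}$. The quadratic correction gains curvature under both.

These similarities are realized by actual features. Write $y=f_{\mathcal Z}(\mathbf x^p)$ and $z=g_{\mathcal Z}(\mathbf x^p)$. Concatenation uses $(y,z)/\sqrt2$. For the quadratic rule, let $\omega_1,\dots,\omega_m\in\mathbb R^{m-1}$ be the vertices of a centered regular simplex, scaled so that $\omega_p^\top\omega_q=-1$ for $p\neq q$. Then use

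$$\Big(\frac y{\sqrt2},\ \frac z{\sqrt2},\ \frac{y\otimes y}{4\sqrt B},\ \frac{z\otimes z}{4\sqrt B},\ \frac{\sqrt2\,\omega_p\otimes y\otimes z}{4\sqrt B}\Big).$$

The last three blocks contribute $(h_f^2+h_g^2-2h_fh_g)/(16B)$ for every pair of views. The dimension is $2D+(m+1)D^2$, but only $y$ and $z$ need to be stored.

**Algorithm 1 (ESIMVC).** *Input:* $f_0,\dots,f_J$, $V$, $B$, $N$, $\delta$, and a merging rule.

1. Set $\tau_0=0$ and $\tau_i=50r$ for $i\ge1$. Put $b_i=\hat R(f_i)+\tau_i$.
2. Find $(j,k)\in\{0,\dots,J\}^2$ minimizing $\Phi(j,k)=\frac12(b_j+b_k)-\frac1{16}\hat\rho(f_j,f_k)$. Under selection, take a minimizer with $j=k$.
3. Give $\hat f$ the features of $f_j\oplus f_k$. Set $\varepsilon_{\mathcal Z}=\frac12[\Phi(0,0)-\Phi(j,k)]$.
4. Put $\hat\sigma_i=\hat S(f_i)^{1/2}$ and $w=r_{\mathcal Q}^{1/2}$, and let $\ell$ minimize $\hat\sigma_\ell$. Set $\varepsilon_{\mathcal Q}=\big[(\hat\sigma_0-w)_+^2-(\hat\sigma_\ell+w)^2\big]_+$.
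5. Give $\hat f$ the assignments of $f_\ell$ if $\varepsilon_{\mathcal Q}>0$, and those of $f_0$ otherwise.

*Output:* $\hat f$ and $\varepsilon=\varepsilon_{\mathcal Z}+\varepsilon_{\mathcal Q}\ge0$.

### 3.3. Theoretical Analysis

Our main result is the following. All proofs are in the appendix.

**Theorem 3.3.** *Let Assumption 3.2 hold, fix $\delta\in(0,1)$ and a merging rule, and put*

$$\psi_i=75r+16r_{\mathcal Q}+8\sqrt{S(f_i)\,r_{\mathcal Q}}.$$

*For every law $P$, with probability at least $1-\delta$, the following hold for all $i\in\{0,\dots,J\}$:*

*(a) $\mathcal L(\hat f)+\varepsilon\le\mathcal L(f_0)$;*

*(b) $R(\hat f)\le R(f_i)+75r$ and $\sqrt{S(\hat f)}\le\sqrt{S(f_i)}+4\sqrt{r_{\mathcal Q}}$, and hence $\mathcal L(\hat f)\le\mathcal L(f_i)+\psi_i$;*

*(c) $\varepsilon\ge\frac14\big[\mathcal L(f_0)-\mathcal L(f_i)-\psi_i\big]$.*

Part (a) has the form of (1) without its remainder. Part (c) shows that the margin is positive whenever some candidate improves enough on the baseline. With the quadratic rule and $n=\min n_{pq}$,

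$$r=O\Big(\frac{m^2(B+B^2)t}n\Big),\qquad r_{\mathcal Q}=O\Big(\frac{m^2t+m(K+t)\log K}n\Big).$$

Thus the factor $D^2E^4$ now multiplies $1/n$ instead of $1/\sqrt{n_c}$. The only square-root term involves neither $D$ nor $E$, and it vanishes when $S(f_i)=0$.

The effective sample size improves too. Suppose that $m\ge3$ and that each view of $n_{\rm all}$ samples is observed independently with probability $\pi<1$. Put each incomplete sample in $V$ with probability $1/2$. Then $\mathbb En_c=n_{\rm all}\pi^m$, while $\mathbb En_{pq}=\frac12n_{\rm all}\pi^2(1-\pi^{m-2})$, which is exponentially larger in $m$. With any reference model as $f_0$, the theorem even applies when no sample is complete, a case that Tang & Liu (2022a) leave to future work.

We next show that the rates cannot be improved. In both theorems below, $m=2$, $\delta\le1/8$, and $\lambda=\log(J/\delta)\le n$. The learner may be randomized and need not be safe. It receives the candidates, $n$ complete samples, and any number of single-view samples. Each part asserts that, for every such learner, there are a law and candidates, with $D$ features and similarities bounded by $B$, for which the stated bound holds with probability greater than $\delta$. The candidates are deterministic except in Theorem 3.5(c).

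**Theorem 3.4.** *Let the output have any feature dimension.*

*(a) If $\min(B,D)\ge2K$, the regret is at least $\min(B,D)\lambda/(48n)$, with all $S(f_i)=0$.*

*(b) If $\lambda/(Kn)\le s\le1/(2K)$, the $S$-regret is at least $\frac1{14}\sqrt{s\lambda/(Kn)}$, with all $S(f_i)\le s$.*

*(c) If $B=D=K=2$, the regret is at least $\frac1{28}\sqrt{\lambda/n}$.*

For $N=J+1$ we have $t\asymp\lambda$. The quadratic rule is therefore optimal in $n$, $J$, $\delta$ and $s$, and exact safety costs only a constant factor. Part (c) shows that the square-root term cannot be removed from the total regret. When single-view samples are plentiful, the bounds also match in $K$, and in $B$ for $2K\le B\le D$.

The last theorem shows that the nonlinear merge and the control of $N$ are both needed.

**Theorem 3.5.** *Let $J=1$.*

*(a) If $B=D=2$ and the output has at most $D$ features, the $R$-regret is at least $\frac1{16}\sqrt{\lambda/n}$.*

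*(b) Suppose that the output features of each view are a data-dependent linear image of the candidates' stacked features. If $n\ge\lambda\max(B/D,D^2/B^2)$, the $R$-regret is at least $\frac14D^{1/3}(B\lambda/n)^{2/3}$.*

*(c) If $B=D=2$ and $f_0$ may be trained on the $n$ complete samples with no bound on $N$, the $R$-regret is at least $1/4$.*

Thus each merging rule attains the optimal exponent for its type of output: $1/2$, $2/3$ and $1$. For concatenation, the leading term is also optimal in $B$ and $D$.

Part (c) explains why $N$ enters $\psi_i$, although (1) has no capacity term. The published proof of (1) uses a uniform deviation bound (Lemma A.1 there) that fails for unrestricted classes. For example, take two independent uniform views on $[0,1]$, and let $f_{\mathcal Z}$ be the indicator of the observed points. Then $\hat R(f)=-1$ and $R(f)=0$ at every sample size. Our proofs use no result from that paper.

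## 4. Conclusion

IMVC can be made exactly safe while retaining, at the optimal rate, the gain of the best candidate. The guarantees concern the output of Algorithm 1 and the risk $\mathcal L$. Like (1), they do not bound clustering accuracy, and we report no experiments. We do not claim that the dependence on $m$, or the coefficients of the single-view terms, are optimal. Whether $O(D)$ nonlinear features suffice for the rate $1/n$ remains open.

## A. Proofs

### A.1. Proof of Theorem 3.3

We condition on $(\mathbf M,V,\mathcal F)$ and first prove three lemmas. Note that $t>2$.

**Lemma A.1.** *Let $(\mu,\hat\mu,1/\nu)$ be either $(P_{pq},\hat P_{pq},1/n_{pq})$ or $(\Pi_{pq},\hat\Pi_{pq},4/n_p+4/n_q)$. Fix a function with $|X|\le c$ and a number $\alpha\in(0,1]$. With probability at least $1-2e^{-t}$,*

$$|\hat\mu X-\mu X|\le\frac{\alpha\,\mu X^2}c+\frac{ct}{\alpha\nu}.$$

*Proof.* We use the coloring argument of Janson (2004). The quantity $\hat\mu X$ averages $H$ variables $X_e$, each distributed as $X$ under $\mu$. We split them into $\chi$ classes of independent variables with $H/\chi\ge\nu$.

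For $\hat P_{pq}$, take $\chi=1$. For $\hat\Pi_{pq}$, each sample lies in at most $n_p+n_q$ pairs. Greedy coloring thus gives $\chi\le2(n_p+n_q)$ classes of disjoint pairs, while $H=n_pn_q-n_{pq}\ge n_pn_q/2$.

Let $\theta=\pm\alpha/c$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb Ee^{\theta(X_e-\mu X)}\le e^{\theta^2\mu X^2}$. Hölder's inequality over the classes gives

$$\mathbb E\exp\Big(\frac\theta\chi\sum_e(X_e-\mu X)\Big)\le\exp\Big(\frac H\chi\theta^2\mu X^2\Big).$$

Markov's inequality for both signs finishes the proof. ∎

**Lemma A.2.** *Each merging rule satisfies*

$$R(f\oplus g)\le\tfrac12[R(f)+R(g)]-\tfrac18\rho(f,g).\tag{2}$$

*Moreover, with probability at least $1-\delta/2$, for all $f,g\in\mathcal F$,*

$$|(\hat R-R)(f)-(\hat R-R)(g)|\le\tfrac1{24}\rho(f,g)+24r,\tag{3}$$

$$|\hat\rho(f,g)-\rho(f,g)|\le\tfrac13\rho(f,g)+3r.\tag{4}$$

*Proof.* Put $a=(h_f+h_g)/2$ and $d=\Delta/2$. Then $|a|+|d|\le B$ and $(h_f^2+h_g^2)/2=a^2+d^2$. The latter identity gives (2) for concatenation, and (2) is trivial for selection. The quadratic similarity $h=a+d^2/(4B)$ satisfies, pointwise,

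$$-2h=-(h_f+h_g)-\frac{\Delta^2}{8B},$$

$$h^2=a^2+d^2\Big(\frac a{2B}+\frac{d^2}{16B^2}\Big)\le a^2+\frac{d^2}2=\frac{h_f^2+h_g^2}2-\frac{\Delta^2}8.$$

Integrating the first line under $P_{pq}$ and the second under $\Pi_{pq}$, and summing over $p<q$, gives (2).

Next apply Lemma A.1 with $c=4B$ to $X\in\{2\Delta,\Delta^2/B\}$. Apply it with $c=4B^2$ to $Y\in\{h_f^2-h_g^2,\Delta^2\}$. Since $X^2\le4\Delta^2$ and $Y^2\le4B^2\Delta^2$,

$$|(\hat P_{pq}-P_{pq})X|\le\frac{\alpha P_{pq}\Delta^2}B+\frac{4Bt}{\alpha n_{pq}},\tag{5}$$

$$|(\hat\Pi_{pq}-\Pi_{pq})Y|\le\alpha\Pi_{pq}\Delta^2+\frac{16B^2t}\alpha\Big(\frac1{n_p}+\frac1{n_q}\Big).\tag{6}$$

For a given rule, each of the four functions is used with one value of $\alpha$, which is fixed under the conditioning. There are at most $N^2/2$ pairs of distinct models and $m^2/2$ pairs of views. The total failure probability is at most $2m^2N^2e^{-t}=\delta/2$.

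Taking $\alpha=1/3$ for $\Delta^2/B$ and $\Delta^2$ gives (4), because $r\ge r_{\mathcal Z}$. For (3) we use $X=2\Delta$ and $Y=h_f^2-h_g^2$.

*Quadratic rule.* Take $\alpha=1/24$ and sum over $p<q$.

*Selection.* The sum of (5) and (6) over $p<q$ is at most $\alpha W+r_{\mathcal Z}/\alpha$, where $W=2m^2(B+B^2)$. With $\alpha=\min\{1,\sqrt{r_{\mathcal Z}/W}\}$, this is at most $2\sqrt{Wr_{\mathcal Z}}+2r_{\mathcal Z}\le24r$.

*Concatenation.* Write $\Delta=y(\mathbf x^p)^\top z(\mathbf x^q)$ with $y,z\in\mathbb R^{2D}$. Let $\Sigma_y,\Sigma_z$ be their second moment matrices, so that $\Pi_{pq}\Delta^2={\rm tr}(\Sigma_y\Sigma_z)$. For $G=\Sigma_y+\epsilon I$ with $\epsilon>0$, two applications of Cauchy–Schwarz give

$$(P_{pq}|\Delta|)^2\le\mathbb E[y^\top G^{-1}y]\;\mathbb E[z^\top Gz]\le2D\,{\rm tr}(G\Sigma_z).$$

Letting $\epsilon\to0$ yields $P_{pq}|\Delta|\le\sqrt{2D\,\Pi_{pq}\Delta^2}$. Since $|\Delta|\le2B$,

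$$\alpha P_{pq}\Delta^2/B\le2\alpha\sqrt{2D\,\Pi_{pq}\Delta^2}\le\tfrac1{48}\Pi_{pq}\Delta^2+96\alpha^2D.$$

Put $\zeta_{pq}=D^{1/3}(Bt/n_{pq})^{2/3}$. With $\alpha=\min\{1,(Bt/(Dn_{pq}))^{1/3}\}$, the right side of (5) is at most $\frac1{48}\Pi_{pq}\Delta^2+100\zeta_{pq}+4Bt/n_{pq}$. Take $\alpha=1/48$ in (6). The total is at most $\rho/24+48r_{\mathcal Z}+100\sum\zeta_{pq}\le\rho/24+24r$. ∎

**Lemma A.3.** *With probability at least $1-\delta/2$, $|\hat S(f)^{1/2}-S(f)^{1/2}|\le r_{\mathcal Q}^{1/2}$ for all $f\in\mathcal F$.*

*Proof.* Agrawal (2020, Theorem I.3) shows that the frequency vector $\tilde v$ of $n$ i.i.d. draws from a law $v$ on $k$ points satisfies

$$\mathbb Ee^{\theta n{\rm KL}(\tilde v\|v)}\le(1-\theta)^{-(k-1)}\qquad(0\le\theta<1).$$

Let $\hat v$ average $n$ i.i.d. probability vectors with mean $v$. Drawing one label from each vector produces such a $\tilde v$, with conditional mean $\hat v$. The map $v'\mapsto\|\sqrt{v'}-\sqrt v\|_2^2$ is convex and at most ${\rm KL}(v'\|v)$. Jensen's and Markov's inequalities with $\theta=1/2$ give, with probability at least $1-e^{-t}$,

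$$\|\sqrt{\hat v}-\sqrt v\|_2^2\le2(k+t)/n.\tag{7}$$

Apply (7) to $(A_{pq},1-A_{pq})$, $C^p$ and $v^p$, which are probability vectors with $k=2$, $K^2$ and $K$. Over all $f\in\mathcal F$, the failure probability is at most $N(m^2/2+2m)e^{-t}\le\delta/2$.

The number $\sqrt S$ is the Euclidean norm of the vector of square roots of its terms. By the triangle inequality, it suffices to show that the squared deviations of these square roots sum to at most $r_{\mathcal Q}$.

*The term $A_{pq}/K$.* By (7), the squared deviation is at most $2(2+t)/(Kn_{pq})\le4t/(Kn_{pq})$.

*The term $T(C^p)$.* Regard $\sqrt T$ as a function of $c_{ls}=\sqrt{C_{ls}}\in[0,1/2]$ for $l\ne s$. It is continuous, and away from the origin

$$0\le\frac{\partial\sqrt T}{\partial c_{ls}}=\frac{e^{C_{ls}}}{\sum_{s'\ne l}e^{C_{ls'}}}\cdot\frac{c_{ls}}{K\sqrt T}\le\frac{e^{1/4}c_{ls}}{K(K-1)\sqrt T}.$$

Jensen's inequality gives $T\ge\sum_{l\ne s}c_{ls}^2/(K(K-1))$. So the squared gradient norm is at most $2\sqrt e/K^2$. By (7), the squared deviation is at most $4\sqrt e(1+t/K^2)/n_p\le9t/n_p$.

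*The term ${\rm KL}(v^p\|\bar v)$.* Let $\varphi(z)=z\log z-z+1$ and $G(x)={\rm sign}(x-1)\sqrt{\varphi(x^2)}$. Then ${\rm KL}(v\|\bar v)=\frac1K\sum_lG(\sqrt{Kv_l})^2$. For $x^2=e^y\ne1$,

$$G'(x)^2=\frac{y^2}{y-1+e^{-y}}\le2+y_+.$$

For $y<0$, this follows from $e^{-y}\ge1-y+y^2/2$. For $y>0$, it is equivalent to $y-2+(2+y)e^{-y}\ge0$. That function vanishes at $0$ and has derivative $1-(1+y)e^{-y}\ge0$.

Hence $G$ is $\sqrt{2+\log K}$-Lipschitz on $[0,\sqrt K]$. By the triangle inequality and (7), the squared deviation is at most $2(2+\log K)(K+t)/n_p$. Summing all the terms gives $r_{\mathcal Q}$. ∎

*Proof of Theorem 3.3.* We work on the events of Lemmas A.2 and A.3.

*Features.* Let $(j,k)$ be the selected pair. Write $R_i=R(f_i)$ and $\rho_{ji}=\rho(f_j,f_i)$. Fix $i$, and put $G_i=\Phi(i,i)-\Phi(j,k)\ge0$ and $X_i=\frac12(b_j+b_k)-b_i$. By definition,

$$X_i=-G_i+\tfrac1{16}\hat\rho_{jk}.$$

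Adding $\Phi(j,k)\le\Phi(j,i)$ and $\Phi(j,k)\le\Phi(i,k)$ gives

$$X_i\le\tfrac1{16}(2\hat\rho_{jk}-\hat\rho_{ji}-\hat\rho_{ki}).$$

Averaging these two relations and applying (4),

$$X_i\le-\frac{G_i}2+\frac{3\hat\rho_{jk}-\hat\rho_{ji}-\hat\rho_{ki}}{32}\le-\frac{G_i}2+\frac{\rho_{jk}}8-\frac{\rho_{ji}+\rho_{ki}}{48}+r.$$

On the other hand, (2) and (3) give

$$R(\hat f)-R_i\le X_i+\tau_i-\frac{\tau_j+\tau_k}2+\frac{\rho_{ji}+\rho_{ki}}{48}+24r-\frac{\rho_{jk}}8.$$

Substituting the bound on $X_i$ cancels all distances and leaves

$$R(\hat f)+\frac{G_i}2\le R_i+\tau_i-\frac{\tau_j+\tau_k}2+25r.\tag{8}$$

In particular, $R(\hat f)\le R_i+75r$.

If $(j,k)\ne(0,0)$, then $\tau_j+\tau_k\ge50r$, and (8) with $i=0$ gives $R(\hat f)+\varepsilon_{\mathcal Z}\le R_0$. If $(j,k)=(0,0)$, the same inequality holds because $h_{\hat f}=h_{f_0}$ and $\varepsilon_{\mathcal Z}=0$.

Finally, (3) and (4) give

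$$2\varepsilon_{\mathcal Z}\ge\Phi(0,0)-\Phi(0,i)\ge\frac{R_0-R_i}2-\frac{\rho_{0i}}{48}-37r+\frac{\rho_{0i}}{24}-\frac{3r}{16}.$$

Hence $\varepsilon_{\mathcal Z}\ge\frac14(R_0-R_i-75r)$.

*Assignments.* Let $\sigma_i=S(f_i)^{1/2}$, so that $|\hat\sigma_i-\sigma_i|\le w$.

If $\varepsilon_{\mathcal Q}>0$, then $\sigma_\ell^2+\varepsilon_{\mathcal Q}\le(\hat\sigma_0-w)_+^2\le\sigma_0^2$, and $\sigma_\ell\le\sigma_i+2w$. Otherwise the baseline assignments are kept and $\hat\sigma_0\le\hat\sigma_\ell+2w$, whence $\sigma_0\le\sigma_i+4w$. In both cases,

$$S(\hat f)+\varepsilon_{\mathcal Q}\le S(f_0)\qquad\text{and}\qquad S(\hat f)^{1/2}\le\sigma_i+4w.$$

Put $\Gamma=\sigma_0^2-(\sigma_i+4w)^2$. If $\Gamma>0$, then $4w\le\sigma_0$ and

$$\varepsilon_{\mathcal Q}\ge(\sigma_0-2w)^2-(\sigma_i+2w)^2=(\sigma_0-\sigma_i-4w)(\sigma_0+\sigma_i)\ge\Gamma/2.$$

So $\varepsilon_{\mathcal Q}\ge\Gamma/4$ whatever the sign of $\Gamma$. Adding the feature and assignment bounds proves (a), (b) and (c). ∎

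### A.2. Proof of Theorem 3.4

All spaces below are finite. Let $\Pi$ be the product of the marginals and $g=dP/d\Pi$. In the norm of $L^2(\Pi)$,

$$R(f)=\|h_f-g\|^2-\|g\|^2.\tag{9}$$

We use the bound ${\rm KL}\le\chi^2$ and a standard testing argument (cf. Birgé, 2005).

**Lemma A.4.** *Let $P_0,\dots,P_J$ have the same marginals and satisfy $n{\rm KL}(P_j\|P_0)\le\lambda/2$. Let $\mathcal E_0,\dots,\mathcal E_J$ be disjoint sets of models. Then, for some $j$, $\hat f\notin\mathcal E_j$ with probability greater than $\delta$ under $P_j$.*

*Proof.* Suppose not. Then for some $j\ge1$, the event $\hat f\in\mathcal E_j$ has probability at most $\delta/J$ under $P_0$ and at least $1-\delta$ under $P_j$. The single-view samples and the learner's randomness have the same law in both cases. Data processing and $\lambda\ge3\log2$ give

$$\lambda/2\ge(1-\delta)\lambda-\log2\ge(\tfrac78-\tfrac13)\lambda,$$

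which is a contradiction. ∎

*Proof of (a).* Let $b=K\lfloor\min(B,D)/(2K)\rfloor$, so that $\min(B,D)/4\le b\le\min(B,D)/2$. The views $(c,u)$ and $(c',u')$ are each uniform on $[b]\times\{\pm1\}^{J+1}$, with signs indexed from $0$. With $\eta^2=\lambda/(6n)$, let $P_j$ have density

$$g_j=b\,\mathbf 1\{c=c'\}(1+\eta u_ju_j').$$

Then ${\rm KL}(P_j\|P_0)\le\eta^2+\eta^2/(1-\eta^2)\le\lambda/(2n)$.

Candidate $j$ has features $\sqrt b\,e_c\otimes(1,\sqrt\eta\,u_j)$, padded with zeros, and assigns the cluster $c\bmod K$. Thus $h_{f_j}=g_j$ and $S(f_j)=0$. By (9) and $S\ge0$, the regret under $P_j$ is at least $\|h_{\hat f}-g_j\|^2$.

Since $\|g_j-g_k\|^2=2b\eta^2$ for $j\neq k$, the sets $\mathcal E_j=\{f:\|h_f-g_j\|^2<b\eta^2/2\}$ are disjoint. Lemma A.4 gives regret at least $b\lambda/(12n)\ge\min(B,D)\lambda/(48n)$. ∎

*Proof of (b) and (c).* Put $\kappa=1-1/K$. Take $a\in[\lambda/n,1]$ with $a\kappa\le1/2$, and let $\eta=\sqrt{a\lambda/(12n)}\le a/2$.

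The first view $u$ is uniform on $[K]^{J+1}$. Under $P_j$, the second view $u'$ is obtained by independently resampling each coordinate uniformly, with probability $a-\eta$ for coordinate $j$ and $a$ for the others. The disagreement probabilities are $(a-\eta)\kappa$ and $a\kappa$. Comparing coordinates $j$ and $0$ gives

$${\rm KL}(P_j\|P_0)\le2\eta^2/a+4\eta^2/a=\lambda/(2n).$$

Candidate $i$ clusters by coordinate $i$. Under $P_j$, all $S(f_i)\le a/K$, and $S(f_j)=(a-\eta)\kappa/K$.

Now take any model $f$. Expand its two assignment maps in the orthogonal Hoeffding decomposition as $v^1+\sum_{U\ne\emptyset}y_U$ and $v^2+\sum_{U\ne\emptyset}y_U'$, where $U\subseteq\{0,\dots,J\}$. Put $W_U=\frac12(\|y_U\|^2+\|y_U'\|^2)$, which does not depend on $j$. A probability vector has squared norm in $[1/K,1]$, so $\sum_{U\ne\emptyset}W_U\le\kappa$.

Resampling multiplies component $U$ by the probability that no coordinate in $U$ is resampled. This is $1-a+\eta$ for $U=\{j\}$, and lies in $[0,1-a]$ for every other nonempty $U$. Therefore

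$$1-A_{12}\le(v^1)^\top v^2+(1-a)\kappa+\eta W_{\{j\}}.$$

Let $H={\rm KL}(v^1\|\bar v)+{\rm KL}(v^2\|\bar v)$. By Pinsker's inequality,

$$(v^1)^\top v^2=1/K+(v^1-\bar v)^\top(v^2-\bar v)\le1/K+H.$$

Hence $S(f)\ge A_{12}/K+H\ge(a\kappa-\eta W_{\{j\}})/K$, that is,

$$S(f)-S(f_j)\ge\eta(\kappa-W_{\{j\}})/K.$$

The sets $\mathcal E_j=\{f:W_{\{j\}}>\kappa/2\}$ are disjoint. Lemma A.4 gives a $j$ for which $S(\hat f)-S(f_j)\ge\eta/(4K)$ with probability greater than $\delta$. Taking $a=Ks$ proves (b).

For (c), take $K=2$ and $a=1$. Then $g_j=1+\eta(-1)^{u_j+u_j'}$. Give candidate $j$ the features $(1,\sqrt\eta(-1)^{u_j})$. By (9) it minimizes $R$ under $P_j$. The total regret is therefore at least $\eta/8\ge\frac1{28}\sqrt{\lambda/n}$. ∎

### A.3. Proof of Theorem 3.5

*Proof of (a).* The views $u,u'$ are each uniform on $\{\pm1\}^2$. With $\eta=\frac14\sqrt{\lambda/n}\le\frac14$, set

$$g_j=1+\tfrac14(u_0u_0'+u_1u_1')+\eta u_ju_j',\qquad h_{f_j}=1+(\tfrac14+\eta)u_ju_j'.$$

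Since $g_0\ge1/4$, we have ${\rm KL}(P_1\|P_0)\le8\eta^2=\lambda/(2n)$. Also $\|h_{f_j}-g_j\|^2=1/16$.

The kernel $\bar g=(g_0+g_1)/2$ has singular values $1,\frac14+\frac\eta2,\frac14+\frac\eta2$. By convexity and the Eckart–Young theorem, every $h$ of rank at most two satisfies

$$\tfrac12\big(\|h-g_0\|^2+\|h-g_1\|^2\big)\ge\|h-\bar g\|^2\ge\big(\tfrac14+\tfrac\eta2\big)^2\ge\tfrac1{16}+\tfrac\eta4.$$

By (9), no admissible output has $R$-regret below $\eta/4$ under both laws. Lemma A.4 finishes the proof. ∎

*Proof of (b).* Let $\gamma=\frac12(\lambda/(nDB^2))^{1/3}$. The condition on $n$ gives $D\gamma\le1/2$ and $\theta:=B\gamma\le1/2$.

With probability $1-D\gamma$, both views equal $0\in\mathbb R^D$. For each $c\in[D]$, with probability $\gamma$ they equal $\xi e_c$ and $\xi'e_c$. Here $\xi,\xi'$ are uniform signs with correlation $(-1)^j\theta$ under $P_j$. Then

$${\rm KL}(P_1\|P_0)=D\gamma\,\theta\log\frac{1+\theta}{1-\theta}\le4DB^2\gamma^3=\frac\lambda{2n}.$$

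Candidate $j$ has features $\sqrt B\,\mathbf x^1$ and $(-1)^j\sqrt B\,\mathbf x^2$. Every admissible output therefore has similarity $(\mathbf x^1)^\top\beta\,\mathbf x^2$ for some matrix $\beta$. Under $P_j$, its feature risk is $\gamma^2\big(\|\beta\|_F^2-2(-1)^jB\,{\rm tr}\,\beta\big)$. Thus

$$R(\hat f)-R(f_j)=\gamma^2\|\beta-(-1)^jBI\|_F^2.$$

The open Frobenius balls of radius $B\sqrt D$ around $\pm BI$ are disjoint. Lemma A.4 gives $R$-regret at least $\gamma^2B^2D=\frac14D^{1/3}(B\lambda/n)^{2/3}$. ∎

*Proof of (c).* We use parities, as Gastpar et al. (2024) do to show that risks can be impossible to estimate. The first view $(u,\xi)$ is uniform on $\mathbb F_2^n\times\mathbb F_2$. The second view $\xi'$ is an independent uniform bit under $P_\emptyset$, and equals $\xi+\theta^\top u$ under $P_\theta$, for $\theta\in\mathbb F_2^n$. All these laws have the same marginals. Their densities are $g_\emptyset=1$ and $g_\theta=1+(-1)^{\xi+\xi'+\theta^\top u}$, each of rank at most two.

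Let $\Omega$ be the event that the vectors $u$ of the $n$ complete samples are linearly independent. Its probability is $\prod_{i=1}^n(1-2^{-i})>0.28$. On $\Omega$, let $\hat\theta$ be the unique parameter consistent with these samples. Otherwise put $\hat\theta=0$. Take $h_{f_0}=g_{\hat\theta}$ and $h_{f_1}=1$.

Under $P_\theta$, we have $\hat\theta=\theta$ on $\Omega$. If $\theta$ is uniform, the law of the data restricted to $\Omega$ is the same as under $P_\emptyset$. Since $\|g_{\hat\theta}-1\|=1$, every output satisfies $\|h_{\hat f}-1\|^2\ge1/4$ or $\|h_{\hat f}-g_{\hat\theta}\|^2\ge1/4$. By (9),

$$\Pr\nolimits_\emptyset\big(R\text{-regret}\ge\tfrac14\big)+2^{-n}\sum_\theta\Pr\nolimits_\theta\big(R\text{-regret}\ge\tfrac14\big)>0.28.$$

Under at least one of these laws, the probability therefore exceeds $0.14>\delta$. ∎
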